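# The Uncertainty Bellman Equation and the Limits of Tractable Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

An ideal optimistic agent would follow the policy that maximizes the posterior mean of its value plus a multiple of the posterior standard deviation. Practical agents solve a Bellman equation instead, at the cost of inflating the uncertainty. We determine the exponent of the inflation that polynomial time requires. Consider a finite-horizon tabular MDP with known transitions and independent Gaussian posteriors over the mean rewards at $n$ states. Additive bonuses and the uncertainty Bellman equation can both require inflation of order $\sqrt n$. We show that a reweighted uncertainty Bellman equation achieves $2n^{1/4}$. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $n^{1/4-\epsilon}$ for any $\epsilon>0$. For ellipsoidal uncertainty over transitions, the exponent remains $1/4$ if the inflated ellipsoid changes each transition probability by a relative amount of at most $1/(2H)$, where $H$ is the horizon. Without this condition the exponent is $1/2$, under the same hypothesis, so the usual rectangular relaxation is essentially optimal.

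## 1 Introduction

A reinforcement learning agent has to decide which poorly understood parts of its environment are worth visiting. Optimistic agents do so by following a policy whose value could plausibly be the highest. This requires them to measure the uncertainty in the value of a policy, and then to optimize that measure over exponentially many policies.

Most algorithms make the optimization easy by giving each state-action pair its own bonus or confidence set (Jaksch et al., 2010). This suffices for near-minimax regret (Azar et al., 2017), but on a given problem it can greatly overstate the uncertainty, because it lets all the independent errors be favorable at once. Osband and Van Roy (2017) identified this weakness and suggested that an optimistic agent with the appropriate ellipsoidal confidence set would be computationally intractable.

The uncertainty Bellman equation (UBE) of O'Donoghue et al. (2018) offers a compromise. It propagates variances, so it accounts for cancellation along a trajectory and still permits dynamic programming. Janz et al. (2019) showed that propagating uncertainty does not by itself ensure good exploration. Luis et al. (2023) gave a recursion for the exact variance of a fixed policy, with local terms that depend on the policy. These works leave open how accurate a measure of uncertainty can be if the agent must also optimize it efficiently.

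In this paper we answer that question for tabular problems. We measure a planner by its *inflation*, the factor by which the confidence radius must grow for its policy to look as good as the ideal optimistic policy. With $n$ uncertain states, and assuming the Exponential Time Hypothesis (ETH) for the last column, the results are as follows.

| Uncertainty | Achievable in polynomial time | Not achievable |
|---|---|---|
| Independent Gaussian mean rewards, known transitions | $2n^{1/4}$ | $n^{1/4-\epsilon}$ |
| Ellipsoidal, relative transition error at most $1/(2H)$ after inflation | $32n^{1/4}$ | $n^{1/4-\epsilon}$ |
| Ellipsoidal, unrestricted | $n^{1/2}$ (standard) | $n^{1/2-\epsilon}$ |

The first two upper bounds come from a UBE in which each local variance is divided by a price. So in these settings a Bellman equation for uncertainty attains the best exponent available to any efficient algorithm. The lower bounds hold for explicitly given MDPs of total size $n^{1+o(1)}$. They establish a quantitative form of the suggestion of Osband and Van Roy for the planning step. They are not lower bounds on regret.

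Exact optimization over coupled confidence sets is known to be hard in linear bandits (Dani et al., 2008) and in robust MDPs (Wiesemann et al., 2013). The relaxation of Dani et al. loses the square root of the dimension, and oracle methods for the radius of a general convex body improve on this only by a logarithmic factor (Brieden et al., 2001). Deterministic path problems can be approximated much better (Cuvelier et al., 2021). For stochastic transitions we know of no earlier exponent below $1/2$, and of no matching hardness result. Maximizing variance over policies is also the inner problem in the experimental design of Wagenmaker and Jamieson (2022), whose tractability was raised by Al-Marjani et al. (2023).

Several ingredients have precedents. Our prices are closely related to the inverse-gap-weighted policy cover of Foster et al. (2021). Nonnegativity also halves an approximation exponent in polynomial optimization (Bhattiprolu et al., 2017). The lower bounds treat an MDP as a space-bounded verifier with public coins (Condon, 1989). They merge claims about a polynomial along lines (Kalai and Raz, 2008; Goldwasser et al., 2015), and use short fingerprints to defeat long lists, in the spirit of Marx (2013). The last reduction uses an extractor much as Umans (1999) used dispersers. The step that produces the exponent $1/4$ is the compression in Lemma 3.

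## 2 Problem formulation

We consider a finite MDP whose states are arranged in $H$ layers, with a fixed initial state $s_1$. Each transition leads to the next layer. We write $z=(s,a)$ for a state-action pair, $P_{s'z}$ for its transition probabilities, and $d^\pi_z$ for the probability that policy $\pi$ visits it.

Until Section 5 the transitions are known, and the mean rewards have independent posteriors $\mathcal N(\mu_z,\nu_z)$. We call $\nu_z$ the *local uncertainty*. Let $\mathcal Z=\{z:\nu_z>0\}$, and let $n\ge1$ be the number of states that have a pair in $\mathcal Z$. For a deterministic policy, $d^\pi_z>0$ for at most $n$ pairs of $\mathcal Z$.

The value of $\pi$ is Gaussian under the posterior, with mean and variance
$$
J(\pi)=\sum_z d^\pi_z\mu_z,\qquad v(\pi)=\sum_z (d^\pi_z)^2\nu_z .
$$
For $\beta>0$ define
$$
I_\beta(\pi)=J(\pi)+\beta\sqrt{v(\pi)},\qquad I^\star_\beta=\max_\pi I_\beta(\pi).
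$$
The index $I_\beta$ is a posterior quantile, as in Bayes-UCB (Kaufmann et al., 2012). It is also the largest value of $\pi$ over the ellipsoid of mean rewards $\mu_z+\xi_z\sqrt{\nu_z}$ with $\|\xi\|_2\le\beta$. Since it is convex in $d^\pi$, some deterministic policy attains $I^\star_\beta$.

**Definition.** A policy $\hat\pi$ is *$\kappa$-optimistic* if $I_{\kappa\beta}(\hat\pi)\ge I^\star_\beta$. We call $\kappa$ the inflation.

This is the property used in the standard analysis of optimism. If the true mean rewards lie in the ellipsoid, the optimal value is at most $I^\star_\beta$ and the true value of $\hat\pi$ is at least $J(\hat\pi)-\beta\sqrt{v(\hat\pi)}$. The regret of a $\kappa$-optimistic policy in that episode is therefore at most
$$
(1+\kappa)\,\beta\sqrt{v(\hat\pi)} .
$$
When local uncertainties decay like inverse visit counts, compensating for $\kappa$ in this bound takes order $\kappa^2$ times as many visits.

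Algorithms receive the whole MDP explicitly, with $P$, $\mu$, $\sqrt\nu$ and $\beta$ rational. A *planning call* takes a bonus vector $(b_z)$ and returns a deterministic maximizer of $J(\pi)+\sum_z d^\pi_zb_z$, together with the maximum. It requires one backward pass of dynamic programming.

## 3 A weighted uncertainty Bellman equation

With known transitions, the solution of the original UBE at the initial state is $\sum_z d^\pi_z\nu_z$. It bounds $v(\pi)$ by replacing one factor of $d^\pi_z$ with $1$. We replace that factor with a weight that reflects both how easily $z$ can be reached and how much reward is lost in reaching it.

### 3.1 Pricing the local uncertainty

Let $\sigma_z=\beta\sqrt{\nu_z}$ and $\Theta=\{2^j:0\le j\le\lceil\log_2\sqrt{2n}\rceil\}$. For $z\in\mathcal Z$ and $\theta\in\Theta$, a *probe* is a planning call with a bonus at $z$ alone:
$$
F_z(\theta)=\max_\pi\big(J(\pi)+\theta\sigma_zd^\pi_z\big).
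$$
Given a target value $U$, let $\theta_z(U)$ be the smallest $\theta\in\Theta$ with $F_z(\theta)\ge U$, or $\infty$ if there is none. The *price* $\theta_z(U)\sigma_z$ is the smallest probed bonus at $z$ that raises the optimal value to $U$. We divide the local uncertainty by this price,
$$
\tilde\nu_z(U)=\frac{4\beta^2\nu_z}{\theta_z(U)\,\sigma_z}=\frac{4\sigma_z}{\theta_z(U)},
$$
and set $\tilde\nu_z(U)=0$ outside $\mathcal Z$. The weighted UBE is
$$
u_{sa}=\tilde\nu_{sa}(U)+\sum_{s',a'}P_{s'sa}\,\pi_{s'a'}\,u_{s'a'}, \tag{1}
$$
with $u=0$ after the last layer. Its solution at the initial state is $u_U(\pi)=\sum_zd^\pi_z\tilde\nu_z(U)$. One planning call therefore maximizes $J+u_U$.

**Lemma 1.** *Let $U=I^\star_\beta$. Then some probe has value at least $U$, and $\max_\pi\big(J(\pi)+u_U(\pi)\big)\ge U$.*

*Proof.* Let $\pi$ be a deterministic maximizer of $I_\beta$. Put $a_z=\sigma_zd^\pi_z$ and $c=\|a\|_2$, so that $U=J(\pi)+c$. If $c=0$, both claims follow because bonuses are nonnegative.

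Suppose $c>0$, and call $z$ large if $a_z\ge c/\sqrt{2n}$. At most $n$ coordinates of $a$ are nonzero, so
$$
\sum_{z\text{ large}}a_z^2\ge c^2/2 .
$$
For large $z$ we have $1\le c/a_z\le\sqrt{2n}$, so $\Theta$ contains some $\theta\in[c/a_z,\,2c/a_z]$. That probe satisfies $F_z(\theta)\ge J(\pi)+\theta a_z\ge U$. Hence $\theta_z(U)\le2c/a_z$, and
$$
u_U(\pi)=\sum_{z\in\mathcal Z}\frac{4a_z}{\theta_z(U)}\ge\frac2c\sum_{z\text{ large}}a_z^2\ge c. \qquad\square
$$

The agent does not know $I^\star_\beta$. However, the weights change only when $U$ crosses a probe value, so it can try all the relevant targets.

> **Algorithm 1: Optimistic planning with the weighted UBE.**
>
> 1. Compute $F_z(\theta)$ and a maximizing policy for every $z\in\mathcal Z$ and $\theta\in\Theta$.
> 2. For each probe value $U$, compute a policy maximizing $J+u_U$.
> 3. Among the policies found in steps 1 and 2, return one with the largest $I_{\kappa\beta}$, where $\kappa=2n^{1/4}$.

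**Theorem 1 (Fourth-root optimism).** *In the setting of Section 2, Algorithm 1 returns a $2n^{1/4}$-optimistic policy. It runs in polynomial time and makes $O(|\mathcal Z|\log 2n)$ planning calls, in two parallel rounds.*

*Proof.* Let $U=I^\star_\beta$. By Lemma 1 there is a smallest probe value $U'\ge U$. A probe reaches $U$ exactly when it reaches $U'$, so $\tilde\nu(U')=\tilde\nu(U)$. Step 2 therefore finds a deterministic policy $\pi'$ with $J(\pi')+u_U(\pi')\ge U$.

If $\theta_z(U)\le\kappa$ for some $z$, the policy $\pi$ returned by that probe satisfies
$$
U\le J(\pi)+\kappa\sigma_zd^\pi_z\le I_{\kappa\beta}(\pi).
$$
Otherwise every $\theta_z(U)$ exceeds $\kappa$. Applying Cauchy–Schwarz to at most $n$ nonzero terms gives
$$
u_U(\pi')\le\frac4\kappa\sum_z\sigma_zd^{\pi'}_z\le\frac{4\sqrt n}{\kappa}\,\beta\sqrt{v(\pi')}=\kappa\beta\sqrt{v(\pi')},
$$
so $I_{\kappa\beta}(\pi')\ge U$. In both cases step 3 returns a $\kappa$-optimistic policy. There are at most $2|\mathcal Z||\Theta|$ calls, and each index is evaluated by a forward pass. $\square$

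The inflated index of the returned policy lies between $I^\star_\beta$ and $I^\star_{\kappa\beta}$, so the algorithm also certifies a bound on the index of every policy. Acyclicity plays no role in the proof. With discounted occupancies it applies unchanged to discounted MDPs with known transitions.

### 3.2 Comparison to additive bonuses and the unweighted UBE

Planning with the additive bonus $b_z=\sigma_z$ is $\sqrt n$-optimistic, because deterministic policies satisfy
$$
\beta\sqrt{v(\pi)}\le\sum_zd^\pi_z\sigma_z\le\sqrt n\,\beta\sqrt{v(\pi)} .
$$

A two-step example shows that this is tight and that the unweighted UBE does not improve on it. There are $n$ leaves, each with mean reward $0$ and local uncertainty $1$. At the root, the first action pays a small known reward $\delta>0$ and moves to a uniformly random leaf. The second pays nothing and moves to one fixed leaf.

Both actions have total bonus $\beta$ and UBE uncertainty $1$. An agent that maximizes the mean plus any function of either quantity takes the first action. The true standard deviations are $n^{-1/2}$ and $1$, so this choice is $\kappa$-optimistic only if $\kappa\ge(1-\delta/\beta)\sqrt n$. The unweighted UBE misses the cancellation between different trajectories of the same policy.

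## 4 The fourth root is optimal

ETH states that, for some $c>0$, satisfiability of 3-CNF formulas with $q$ variables cannot be decided in time $O(2^{cq})$ (Impagliazzo and Paturi, 2001). Our reductions are deterministic. They also rule out bounded-error randomized planners if ETH is assumed for randomized algorithms.

**Theorem 2 (Limit of tractable optimism).** *Assume ETH, fix $\epsilon\in(0,1/4)$, and let $\kappa=n^{1/4-\epsilon}$. In the setting of Section 2, no polynomial-time algorithm always returns a $\kappa$-optimistic policy, or always returns a number in $[I^\star_\beta,I^\star_{\kappa\beta}]$. This holds even when $\mu=0$, every $\nu_z$ is $0$ or $1$, each state has at most two actions, the horizon is polylogarithmic in $n$, and the MDP has description length $n^{1+o(1)}$.*

We turn a formula into an MDP with $n$ final states. If the formula is satisfiable, some policy concentrates on $\sqrt n$ of them. If it is not, every policy has collision probability at most $n^{-1+\epsilon}$. The construction has two parts. The first makes the agent's answers unpredictable when the formula is unsatisfiable, and the second compresses those answers into few final states.

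### 4.1 Making the agent unpredictable

Fix an integer $t\ge2$. Take a formula with $q$ variables, where $q$ is large, and at most $8q^3$ clauses. Put $k=\lceil q^{1/3}\rceil$ and $b=k^2$. Let $K=\mathbb F_p$ for a prime
$$
p\ge(16q^3b)^2. \tag{2}
$$
Let $\mathcal F$ be the set of polynomials $f(x,w)$ over $K$ of degree less than $k$ in $x$ and less than $b$ in $w$.

Identify the variables with distinct points of the grid $\{0,\dots,k-1\}\times\{0,\dots,b-1\}$. Every $0/1$ assignment is interpolated by some $f\in\mathcal F$. Conversely, every $f\in\mathcal F$ defines an assignment, in which a variable is true exactly when $f$ equals $1$ at its point.

A *claim* is a pair $(\alpha,y)\in K^2\times K$, read as the assertion $f(\alpha)=y$. An *audit* consists of the following steps.

1. The agent chooses $y$, and the initial claim is $((0,0),y)$.
2. The clauses are processed in order. Given the claim $(\alpha,y)$, the agent selects a literal of the current clause, with grid point $\alpha'$. It also selects a polynomial $\psi$ of degree at most $2b$ with $\psi(0)=y$, and with $\psi(1)=1$ for a positive literal or $\psi(1)=0$ for a negated one. The environment draws $\tau\in K$ uniformly, and the claim becomes $\big((1-\tau)\alpha+\tau\alpha',\,\psi(\tau)\big)$.
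3. Given the final claim $((x_0,w),y)$, the agent selects a polynomial $g$ of degree less than $k$ with $g(x_0)=y$. Only $(w,g)$ is retained.

A *challenge* begins with $\ell=4tk+2$ audits, with results $(w_j,g_j)$. The environment then draws $x\in K$ uniformly, and the agent selects a polynomial $Y$ of degree less than $b$ such that
$$
Y(w_j)=g_j(x),\qquad j=1,\dots,\ell. \tag{3}
$$
If there is no such polynomial, $Y$ is drawn uniformly. The *outcome* is $(x,Y)$.

Each state and each action is described by $O(tk^2)$ field elements and two counters. A challenge is thus a layered MDP of description length $p^{O(tk^2)}$. Its states are far too small to hold an assignment.

**Lemma 2.** *Under every policy, $x$ is uniform. If the formula is satisfiable, some policy makes $Y$ a fixed function of $x$. If it is unsatisfiable, then for every policy, even a randomized and history-dependent one, and every set $\mathcal L$ of at most $p^{2t}$ outcomes,*
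$$
\Pr\big((x,Y)\in\mathcal L\big)\le\frac{k+1}{p}.
$$

*Proof.* See the appendix.

### 4.2 Compressing the outcomes

We cannot simply replace $Y$ by a short hash, since the agent could choose $Y$ to control the hash. Instead, we hash all the earlier outcomes using the question $x$ of the next challenge, which has not yet been drawn when those outcomes are fixed.

Run $t$ challenges in sequence, keeping their outcomes in the state. A *node* of depth $i$ is a sequence of $i$ outcomes. Let $N_i$ be the node reached after $i$ challenges, and put $\Delta=t(b+1)$. A node $N$ consists of at most $\Delta$ field elements. Use them as the coefficients of a polynomial $\phi_N$ of degree less than $\Delta$, with $\phi_N=0$ for the empty node. Distinct nodes of the same depth have distinct polynomials.

The *record* of $N_i$ is
$$
\omega(N_i)=\big(x_1,\phi_{N_0}(x_1),\ \dots,\ x_i,\phi_{N_{i-1}}(x_i)\big)\in K^{2i}.
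$$
After the last challenge the MDP moves to the final state $\omega(N_t)$ and forgets everything else. There are $p^{2t}$ final states.

**Lemma 3.** *Suppose that (2) holds and $p\ge(4\Delta)^t$. Let $d$ denote the distribution of the final state. If the formula is satisfiable, some policy has $\|d\|_2^2=p^{-t}$. If it is unsatisfiable, every policy has $\|d\|_2^2\le p^{2-2t}$.*

*Proof.* See the appendix.

*Proof of Theorem 2.* Fix $t>1/\epsilon$ and take the smallest prime allowed by Lemma 3. Then $p$ is polynomial in $q$, and the MDP above has description length $2^{O(q^{2/3}\log q)}$.

Run $R=\lceil q^{3/4}\rceil$ copies of it in sequence, retaining only the final state of each completed copy. The resulting MDP has $n=p^{2tR}$ final states. Give each of them a single action with $\nu_z=1$. Set all other local uncertainties and all mean rewards to zero, and take $\beta=1$. Then $v(\pi)$ is the squared Euclidean norm of the distribution of the final state.

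If the formula is satisfiable, using the policy of Lemma 3 in every copy gives
$$
\max_\pi v(\pi)\ge p^{-tR}=n^{-1/2}.
$$
If it is unsatisfiable, Lemma 3 applies to each copy conditionally on the results of the earlier copies. Summing squared probabilities over one copy at a time, starting from the last, gives
$$
\max_\pi v(\pi)\le p^{(2-2t)R}=n^{-1+1/t}.
$$

In the satisfiable case a $\kappa$-optimistic policy has variance at least $n^{-1/2}/\kappa^2=n^{-1+2\epsilon}$. Computing its variance therefore decides satisfiability. So does a number in $[I^\star_1,I^\star_\kappa]$, which is at least $n^{-1/4}$ in the first case and at most $n^{-1/4-\epsilon+1/(2t)}$ in the second.

We have $\log n=\Theta(q^{3/4}\log q)$, so the description length is $n\,2^{O(q^{2/3}\log q)}=n^{1+o(1)}$. The horizon is polynomial in $q$, hence polylogarithmic in $n$. Both bounds persist if each action is spelled out one bit at a time, which leaves at most two actions per state. Building the MDP and running a polynomial-time planner would thus decide satisfiability in time $2^{o(q)}$, contradicting ETH. $\square$

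## 5 Uncertain transitions

Now let $M_z=(\mu_z,P_{\cdot z})$ be the nominal parameters of pair $z$. Let $C_z$ be a centered, possibly degenerate, ellipsoid of perturbations $(\delta\mu,\delta P)$ with $\sum_{s'}\delta P_{s'}=0$. The confidence set $\mathcal B_\beta$ consists of the valid MDPs $M'$ for which
$$
M'_z-M_z\in\xi_zC_z\ \text{ for all }z,\qquad\text{for some }\xi\ge0\text{ with }\|\xi\|_2\le\beta .
$$
This is a block-diagonal ellipsoid intersected with the probability constraints. Here $n$ counts the states that have a pair with $C_z\ne\{0\}$.

Let $G_\beta$ be the largest value $J_{M'}(\pi)$ over all policies and all $M'\in\mathcal B_\beta$. A policy and model $(\hat\pi,M')$ are *$\kappa$-optimistic* if $M'\in\mathcal B_{\kappa\beta}$ and $J_{M'}(\hat\pi)\ge G_\beta$. When only rewards are uncertain, this reduces to the definition in Section 2.

For the upper bounds we treat linear maximization over the parameters of a single pair as exact. It is a convex program that can be solved to any precision in polynomial time.

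**Theorem 3.** *A $\sqrt n$-optimistic policy and model can always be found in polynomial time. The inflation can be reduced to $\kappa=32n^{1/4}$ if every perturbation in every set $\kappa\beta C_z$ satisfies*
$$
|\delta P_{s'}|\le\frac{P_{s'z}}{2H}\qquad\text{for all }s'. \tag{4}
$$

The first statement is the standard rectangular relaxation. Condition (4) holds when the supports of the transitions are known and the local sets have become small enough.

*Proof.* Extended value iteration lets every pair choose its own valid parameters in $M_z+\beta C_z$. This product set contains $\mathcal B_\beta$, so the result is a deterministic policy and a model of value at least $G_\beta$. Reset the pairs that the policy does not choose to their nominal parameters. At most $n$ pairs remain perturbed, so the model lies in $\mathcal B_{\sqrt n\beta}$.

Now assume (4). Let $V^\star$ be the nominal optimal value function and $J^\star=V^\star(s_1)$. For $z=(s,a)$ define
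$$
\mathrm{gap}_z=V^\star(s)-\mu_z-P_{\cdot z}\cdot V^\star\ge0,\qquad
\sqrt{\nu_z}=\max_{(\delta\mu,\delta P)\in C_z}\big(\delta\mu+\delta P\cdot V^\star\big).
$$
Define $J$, $v$ and $I$ from the nominal MDP and these local uncertainties. Telescoping gives $\sum_zd^\pi_z\,\mathrm{gap}_z=J^\star-J(\pi)$.

Take $M'\in\mathcal B_{\kappa\beta}$ and let $d'$ be the occupancy of $\pi$ in $M'$. The same telescoping gives
$$
J_{M'}(\pi)-J^\star=\sum_zd'_z\big(\delta\mu_z+\delta P_z\cdot V^\star-\mathrm{gap}_z\big). \tag{5}
$$
By (4), the probability of each trajectory changes by a factor between $(1-\frac1{2H})^H\ge\frac12$ and $(1+\frac1{2H})^H\le2$. Hence $d^\pi_z/2\le d'_z\le2d^\pi_z$.

For $M'\in\mathcal B_\beta$, equation (5) and Cauchy–Schwarz give
$$
J_{M'}(\pi)-J^\star\le2\beta\sqrt{v(\pi)}-\tfrac12\big(J^\star-J(\pi)\big)=\tfrac12\big(I_{4\beta}(\pi)-J^\star\big).
$$
Thus $G_\beta-J^\star\le\frac12(I^\star_{4\beta}-J^\star)$.

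Theorem 1, applied at radius $4\beta$, supplies $\hat\pi$ with $I_{\kappa\beta/4}(\hat\pi)\ge I^\star_{4\beta}$. (If $\nu=0$, use a nominal optimal policy.) Choose $\xi_z$ proportional to $d^{\hat\pi}_z\sqrt{\nu_z}$ with $\|\xi\|_2=\kappa\beta$, or $\xi=0$ if $v(\hat\pi)=0$. Perturb each pair by $\xi_z$ times the maximizer that defines $\sqrt{\nu_z}$. The resulting model $M'$ is valid by (4), and (5) gives
$$
J_{M'}(\hat\pi)-J^\star\ge\tfrac12\kappa\beta\sqrt{v(\hat\pi)}-2\big(J^\star-J(\hat\pi)\big)=2\big(I_{\kappa\beta/4}(\hat\pi)-J^\star\big).
$$
Since $I^\star_{4\beta}\ge J^\star$, the right side is at least $G_\beta-J^\star$. $\square$

The instances of Theorem 2 satisfy (4) trivially, so under ETH the exponent $1/4$ is optimal in this regime. Without (4), transition probabilities can reach the boundary of the simplex, and the problem becomes harder.

**Lemma 4.** *Fix $\epsilon\in(0,1/2)$. From a 3-CNF formula with $q$ variables, where $q$ is large, one can build in time $2^{o(q)}$ an MDP with $n\ge q$ final states and description length $n^{1+o(1)}$ with the following properties. If the formula is satisfiable, some policy reaches at most $n^\epsilon$ final states. If it is unsatisfiable, every policy gives probability at most $1/2$ to every set of at most $n^{1-\epsilon/2}$ final states.*

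*Proof.* See the appendix.

**Theorem 4 (Optimality of the rectangular relaxation).** *Assume ETH, fix $\epsilon\in(0,1/2)$, and let $\kappa=n^{1/2-\epsilon}$. No polynomial-time algorithm distinguishes $G_\beta=1$ from $G_{\kappa\beta}\le7/8$. This holds even when rewards are known, returns lie in $[0,1]$, the confidence set is a Euclidean ball intersected with the probability constraints, and the description length is $n^{1+o(1)}$. In particular, no polynomial-time planner is always $\kappa$-optimistic.*

*Proof.* By decreasing $\epsilon$ we may assume it is rational. Extend the MDP of Lemma 4 so that each final state $i$ leads to a goal with unknown probability $P_i\in[0,1]$, and otherwise to a sink. The only reward is $1$, at the goal. The confidence set is
$$
\sum_i(P_i-\tfrac12)^2\le\beta^2,\qquad\beta=\lceil n^{\epsilon/2}\rceil .
$$

If the formula is satisfiable, set $P_i=1$ at the states reached by the policy of Lemma 4 and $P_i=1/2$ elsewhere. This model lies in $\mathcal B_\beta$, so $G_\beta=1$.

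If it is unsatisfiable, take any model in $\mathcal B_{\kappa\beta}$. The number of states with $P_i>3/4$ is at most $16\kappa^2\beta^2\le64n^{1-\epsilon}$, which is below $n^{1-\epsilon/2}$ for large $q$. Every policy reaches these states with probability at most $1/2$, so its value is at most $\frac12+\frac12\cdot\frac34=\frac78$.

Distinguishing the cases in polynomial time would therefore contradict ETH. Evaluating a $\kappa$-optimistic policy in its model distinguishes them. $\square$

## 6 Conclusion

We have shown that the gap between tractable and ideal optimism is polynomial under ETH, and identified its exponent. For independent Gaussian uncertainty about rewards, dividing each local variance by a price before applying the uncertainty Bellman equation reduces the inflation from order $n^{1/2}$ to order $n^{1/4}$, and no efficient planner has a smaller exponent. The same holds when transitions are known to sufficient relative accuracy. For unrestricted ellipsoidal uncertainty about transitions, the rectangular relaxation already has the optimal exponent.

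These are worst-case statements about tabular planning. They do not constrain methods such as posterior sampling, which never solve the optimistic problem. It remains open whether the prices can be learned online, and whether they are useful with function approximation.

## Appendix

### Proof of Lemma 2

The question $x$ is uniform by construction.

Suppose the formula is satisfiable, and let $f\in\mathcal F$ interpolate a satisfying assignment. The agent starts each audit with $y=f(0,0)$, always selects a true literal, and uses
$$
\psi(\tau)=f\big((1-\tau)\alpha+\tau\alpha'\big),\qquad g=f(\cdot,w),\qquad Y=f(x,\cdot).
$$
All these choices are legal, and $Y$ depends only on $x$.

Now suppose the formula is unsatisfiable.

**One polynomial.** Fix $f\in\mathcal F$, and say that an audit *matches* $f$ if its result satisfies $g=f(\cdot,w)$. The assignment defined by $f$ violates some clause. At that clause, whichever literal the agent selects, $\psi(1)\ne f(\alpha')$. So $\psi$ differs from the polynomial $\tau\mapsto f((1-\tau)\alpha+\tau\alpha')$. Both have degree at most $2b$, so the new claim is false for $f$, except with probability at most $2b/p$.

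If a later clause starts with a false claim, the two polynomials differ at $0$ and the same bound applies. If the final claim is false, the audit does not match $f$. Hence, conditionally on any earlier history, an audit matches $f$ with probability at most
$$
8q^3\cdot\frac{2b}p\le p^{-1/2},
$$
by (2). All $\ell$ audits match $f$ with probability at most $p^{-\ell/2}=p^{-2tk-1}$.

**A list.** Any $k$ outcomes $(x^{(i)},Y^{(i)})\in\mathcal L$ with distinct first coordinates determine, by interpolation, a polynomial $f\in\mathcal F$ with $f(x^{(i)},\cdot)=Y^{(i)}$. There are at most $|\mathcal L|^k\le p^{2tk}$ such polynomials. With probability at least $1-1/p$, none of them is matched by all the audits.

Condition on audit results for which this holds. Call $x$ *open* if some $(x,Y)\in\mathcal L$ satisfies (3). Suppose there were $k$ open values, and let $f$ interpolate the corresponding outcomes. For each $j$, the polynomials $f(\cdot,w_j)$ and $g_j$ have degree less than $k$ and agree at $k$ points, so they are equal. Then all the audits match $f$, a contradiction.

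Thus $x$ is open with probability at most $(k-1)/p$. If it is not open, the outcome can lie in $\mathcal L$ only through a uniformly drawn $Y$. This has probability at most $p^{2t-b}\le1/p$ for large $q$. The three contributions sum to at most $(k+1)/p$. $\square$

### Proof of Lemma 3

If the formula is satisfiable, use the policy of Lemma 2 in every challenge. The final record is then an injective function of $(x_1,\dots,x_t)$, so it is uniform on $p^t$ states.

Suppose the formula is unsatisfiable, and fix a policy with final distribution $d$. For $\omega\in K^{2i}$ define $\Phi(\omega)\ge0$ by
$$
\Phi(\omega)^2=p^{-2(t-i)}\sum_{\omega'}d(\omega')^2,
$$
where the sum is over the $\omega'\in K^{2t}$ that extend $\omega$. For $i<t$,
$$
\sum_{x,y\in K}\Phi(\omega,x,y)^2=p^2\,\Phi(\omega)^2. \tag{6}
$$
Let $X_i=\Phi(\omega(N_i))$. Then
$$
X_0=p^{-t}\|d\|_2,\qquad \mathbf E X_t=\|d\|_2^2. \tag{7}
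$$
We bound the growth of $\mathbf E X_i$.

**Few nodes permit rapid growth.** For a node $N$ of depth less than $t$, with record $\omega$, put
$$
A_N=\frac1p\sum_{x\in K}\Phi\big(\omega,x,\phi_N(x)\big).
$$
Call $N$ *bad* if $A_N>\sqrt\Delta\,\Phi(\omega)$.

Consider any $p$ distinct nodes with the same record $\omega$. Let $\chi\in\mathbb R^{K^2}$ be the sum of the indicator vectors of the graphs of their polynomials. Each graph has $p$ points and two graphs share at most $\Delta-1$ points, so
$$
\|\chi\|_2^2\le p^2+p^2(\Delta-1)=p^2\Delta .
$$
By Cauchy–Schwarz and (6), the sum over these nodes satisfies
$$
p\sum_NA_N=\sum_{x,y}\chi(x,y)\,\Phi(\omega,x,y)\le p^2\sqrt\Delta\,\Phi(\omega).
$$
They cannot all be bad. Each record therefore has fewer than $p$ bad nodes, and the total number of bad nodes is at most $\sum_{i<t}p^{2i+1}\le p^{2t}$.

Call a node *marked* if it is bad or is a prefix of a bad node. The marked nodes form a fixed set, determined by the policy. Every child of an unmarked node is unmarked. Every node has at most $p^{2t}$ marked children, because different marked children lead to different bad nodes.

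**One challenge.** Let $\mathbf E_i$ denote expectation conditional on the history of the first $i$ challenges. The next record depends only on $N_i$ and the uniform question $x_{i+1}$. If $N_i$ is unmarked, then
$$
\mathbf E_iX_{i+1}=A_{N_i}\le\sqrt\Delta\,X_i. \tag{8}
$$
At every node, (6) gives $\mathbf E_iX_{i+1}^2\le pX_i^2$. By Lemma 2, the next node is marked with conditional probability at most $(k+1)/p\le\Delta/p$. Cauchy–Schwarz now gives
$$
\mathbf E_iX_{i+1}\le\sqrt p\,X_i,\qquad
\mathbf E_i\big[X_{i+1}\mathbf 1\{N_{i+1}\text{ marked}\}\big]\le\sqrt\Delta\,X_i. \tag{9}
$$

The large factor $\sqrt p$ is thus needed only on leaving the marked nodes, which happens at most once. To use this, put $Z_i=\sqrt p\,X_i$ if $N_i$ is marked and $Z_i=X_i$ otherwise. At an unmarked node, (8) gives $\mathbf E_iZ_{i+1}\le\sqrt\Delta\,Z_i$. At a marked node, (9) gives
$$
\mathbf E_iZ_{i+1}\le\sqrt{p\Delta}\,X_i+\sqrt p\,X_i\le2\sqrt\Delta\,Z_i .
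$$
Iterating and using (7),
$$
\|d\|_2^2\le\mathbf EZ_t\le(2\sqrt\Delta)^t\sqrt p\;p^{-t}\|d\|_2 .
$$
Hence $\|d\|_2^2\le(4\Delta)^tp^{1-2t}\le p^{2-2t}$. $\square$

### Proof of Lemma 4

We use the following theorem of Guruswami et al. (2009). There is an absolute constant $c_0$ such that, for all integers $1\le h\le q$ and all $\eta\in(0,1/2)$, there is a polynomial-time computable map
$$
\mathrm{Ext}:\{0,1\}^q\times\{0,1\}^r\to\{0,1\}^{\lceil h/2\rceil},\qquad 2^r\le(q/\eta)^{c_0},
$$
with this property: if the first argument has min-entropy at least $h$ and the second is an independent uniform seed, then the output is within total variation distance $\eta$ of uniform.

Let $p$ be the smallest prime satisfying (2). Put $\eta=\epsilon/16$ and $h=\lfloor2t\log_2p\rfloor$, where the constant $t$ is chosen below. For large $q$ we have $h\le q$, and the outcome of a challenge can be encoded in $q$ bits.

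A *block* consists of one challenge, followed by $\mathrm{Ext}$ applied to its outcome with a fresh seed. It has $n_0=2^{\lceil h/2\rceil}\ge p^t/2$ possible outputs. Run $R=\lceil q^{3/4}\rceil$ blocks in sequence, retaining only their outputs. There are $n=n_0^R$ final states. As in the proof of Theorem 2, the description length is $n^{1+o(1)}$ and the construction takes time $2^{o(q)}$.

**Satisfiable formulas.** The policy of Lemma 2 produces only $p$ outcomes. A block then has at most $p(q/\eta)^{c_0}\le p^{1+2c_0}$ outputs, for large $q$. Choose $t>(2+2c_0)/\epsilon$. This number is then at most $n_0^\epsilon$, so the policy reaches at most $n^\epsilon$ final states.

**Unsatisfiable formulas.** Fix a set $T$ of block outputs. Let $\mathcal L$ be the set of outcomes that a random seed maps into $T$ with probability greater than $|T|/n_0+\eta$. Then $|\mathcal L|<2^h\le p^{2t}$, since otherwise the uniform distribution on $\mathcal L$ would violate the extractor property. By Lemma 2, under every policy,
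$$
\Pr(\text{output}\in T)\le\frac{|T|}{n_0}+\eta+\frac{k+1}p\le\frac{|T|}{n_0}+2\eta .
$$

Since $T$ was arbitrary, each output is within $2\eta$ of uniform, conditionally on the earlier outputs. Couple it to a uniform variable from which it differs with probability at most $2\eta$. Fano's inequality shows that its conditional entropy is at least
$$
(1-2\eta)\log_2n_0-1\ge(1-3\eta)\log_2n_0 .
$$
By the chain rule, the final state has entropy at least $(1-3\eta)\log_2n$.

If a set of at most $n^{1-\epsilon/2}$ final states has probability $\rho$, the same entropy is at most $1+(1-\rho\epsilon/2)\log_2n$. Therefore
$$
\rho\le\frac2\epsilon\Big(3\eta+\frac1{\log_2n}\Big)=\frac38+o(1),
$$
which is at most $1/2$ for large $q$. $\square$
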